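# Exact Error Exponents for Community Detection in Dynamic and Heterogeneous Networks with Node Types of Unequal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node types of a dynamic heterogeneous network can differ by orders of magnitude in size and degree. Some types may then be impossible to cluster while still carrying information about the others. Zhang, Zhang and Dai (2022) proved a consistency theorem for the dynamic heterogeneous stochastic block model with comparable type sizes, a common sparsity level and assortative communities. We let each type have its own size and each relation its own sparsity and temporal persistence, and we do not assume assortativity. Under nondegeneracy and subcriticality conditions, we find the optimal misclassification exponent of every node type, including its leading constant. The exponent is the Chernoff information of a Poisson tree that passes through the types that cannot be clustered. A polynomial-time algorithm attains it to any prescribed relative accuracy, and a matching lower bound holds with probability tending to one. This gives a sharp exact recovery threshold for each type.

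## 1 Introduction

Community detection seeks groups of nodes that connect to the rest of a network in similar ways. Many networks contain several types of nodes and are observed repeatedly over time. A review platform, for instance, links users to one another and to businesses, and links businesses to categories. Such types are seldom comparable. There may be a few hundred categories and millions of users, most of whom write almost no reviews. Some relations change daily and others never change.

Zhang, Zhang and Dai (2022) introduced the dynamic heterogeneous stochastic block model (DHSBM) for such data, following work on heterogeneous networks (Sengupta and Chen, 2015; Zhang and Chen, 2020) and on dynamic networks (Zhang and Cao, 2017). For $n$ nodes, $S$ snapshots and sparsity $\rho$, their Theorem 1 states that the modularity maximizer misclassifies a vanishing fraction of the nodes when $nS\rho\to\infty$. Every type must hold a positive fraction of the nodes, and the communities must be assortative. The theorem gives no rate and no converse, and maximizing modularity is NP-hard in general.

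Sharp results are known when the neighbors of a node can themselves be clustered. They cover general and labeled block models (Abbe and Sandon, 2015; Yun and Proutiere, 2016; Gao et al., 2017), multilayer networks (Paul and Chen, 2016), Markov edge dynamics (Avrachenkov et al., 2020) and bipartite networks (Zhou and Amini, 2020). In these settings the optimal exponent is that of an oracle who knows all the other labels. This principle fails when the neighbors belong to a type that cannot be clustered. That situation has been studied for a single static bipartite graph (Florescu and Perkins, 2016; Ndaoud et al., 2022; Braun, 2023; Qing, 2026), where Braun and Tyagi (2022) determined the minimax exponent up to a constant factor.

In this paper we find the exact exponent for any fixed number of types, connected in any pattern, with time-varying and temporally correlated edges. A rule on meta-paths divides the types into visible ones, which can be clustered consistently, and hidden ones, which cannot. For a visible type $l$ the optimal error is $\exp\{-(1+o(1))I_l\}$, where $I_l$ accounts for all information that reaches a node through hidden nodes. Paths of every length can contribute to its leading constant. We also show that the modularity maximizer can be inconsistent on a type that is exactly recoverable, so a different estimator is needed.

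Several ingredients come from earlier work. Meta-paths are due to Sun et al. (2011), and the divergence between Poisson intensities is that of Abbe and Sandon (2015). Comparing a block model with a labeled tree follows Mossel et al. (2015), although we need a comparison with small *relative* error on very rare events. Our initialization combines the degree-two reduction of Florescu and Perkins (2016), the Grothendieck argument of Guédon and Vershynin (2016), and the max-norm (Srebro and Shraibman, 2005). Likelihood refinement and sample splitting follow Amini et al. (2013), Gao et al. (2017) and Zhou and Amini (2020).

Section 2 describes the model and defines the exponent. Section 3 gives the algorithm, Section 4 states the main theorem and its consequences, and Section 5 discusses its limits. Proofs are in the supplement.

## 2 Community Detection with Meta-paths

### 2.1 Notation and model

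There are $n_l$ nodes of type $l\in[L]$. Put $n=\sum_l n_l$ and $n_*=\min_l n_l$. Limits are taken as $n\to\infty$. The integers $L$ and $K\ge2$ and the positive probability vectors $\pi^l$ are fixed. All other parameters, including $S$, may depend on $n$.

**Dynamic heterogeneous stochastic block model.**

1. The labels $c_i\in[K]$ are independent, with law $\pi^l$ for nodes of type $l$.
2. Given the labels, unordered node pairs evolve independently. A pair with types $(l,m)$ and labels $(a,b)$ starts from $A_{ij}(1)\sim\mathrm{Bernoulli}(\rho_{lm}\psi^{lm}_{ab}(1))$.
3. At each time $2\le s\le S$, the pair keeps its state with probability $\alpha_{lm}\in[0,1]$. Otherwise its state is redrawn from $\mathrm{Bernoulli}(\rho_{lm}\psi^{lm}_{ab}(s))$.

The parameters are symmetric under exchange of $(l,a)$ and $(m,b)$. This is the model of Zhang, Zhang and Dai (2022), whose marginal matrices are $\Theta(t_1)=\psi(1)$ and $\Theta(t_s)=\alpha\Theta(t_{s-1})+(1-\alpha)\psi(s)$. We also allow static relations, for which $\alpha_{lm}=1$ and $\psi(s)=\psi(1)$. A relation whose law does not depend on the labels carries no information, and we treat it as absent by setting $\rho_{lm}=0$.

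Let $r_{lm}(1)=\rho_{lm}$ and $r_{lm}(s)=(1-\alpha_{lm})\rho_{lm}$ for $s\ge2$. Define
$$
w_{lm}=\sum_s r_{lm}(s)=\rho_{lm}\{1+(1-\alpha_{lm})(S-1)\},\qquad \bar\psi^{lm}=\frac1{w_{lm}}\sum_s r_{lm}(s)\psi^{lm}(s).
$$
A pair is an *edge* if it is ever active, and its *mark* $Y_{ij}$ is its first active time. We set $Y_{ij}=0$ for non-edges. When $w_{lm}\to0$ and $\psi$ is bounded,
$$
P(Y_{ij}=s\mid c)=r_{lm}(s)\psi^{lm}_{ab}(s)e^{O(w_{lm})},\qquad P(Y_{ij}=0\mid c)=e^{-w_{lm}\bar\psi^{lm}_{ab}+O(w_{lm}^2)}.\tag{1}
$$

Let $\mathrm{err}_l(\hat c)$ be the fraction of type-$l$ nodes that $\hat c$ misclassifies, minimized over permutations of $[K]$. Each type has its own permutation, since without assortativity nothing ties label names together across types.

### 2.2 Visible and hidden types

A *step* is an ordered pair $(l,m)$ with $\rho_{lm}>0$, possibly with $l=m$. Put
$$
D_{lm}=n_mw_{lm},\qquad \Psi^{lm}=(\bar\psi^{lm}_{ab}\pi^m_b)_{a,b}.
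$$
Thus $D_{lm}$ is the order of the expected number of type-$m$ neighbors of a type-$l$ node. The step is *balanced* if, for each $s$, the sum $\sum_b\psi^{lm}_{ab}(s)\pi^m_b$ does not depend on $a$.

A *meta-path* $\gamma=(l_0,\dots,l_k)$ is a sequence of $k\ge1$ steps. Its weight $D(\gamma)$ and matrix $\Psi(\gamma)$ are the products of the $D_{lm}$ and of the $\Psi^{lm}$ along it. We assume that the sets of steps and of balanced steps do not depend on $n$, and that every $D(\gamma)$ converges in $[0,\infty]$. Any sequence of models has a subsequence with these properties.

Call $\gamma$ *expanding* if $D(l_0,\dots,l_j)\to\infty$ for every $1\le j\le k$. A type $l$ is a *seed* if $(l,m,l)$ is expanding for some $m$. A type is *visible* if it starts an expanding meta-path that ends at a seed or ends with an unbalanced step. The other types are *hidden*. Write $U$ and $H$ for the sets of visible and hidden types. Seeds are visible.

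A step is *terminal* if it leads into $U$ or is unbalanced. Let $\Lambda_l$ be the sum of $D(\gamma)$ over meta-paths from $l$ that end with a terminal step and whose intermediate types are hidden and distinct. This is a finite sum.

### 2.3 The tree divergence

Grow a random tree from a root of type $l$ and label $a$. The root and all vertices of hidden type are *inner* vertices, and only they have children. An inner vertex of type $l'$ and label $a'$ has independent
$$
\mathrm{Poisson}\big(n_m\pi^m_b\,r_{l'm}(s)\,\psi^{l'm}_{a'b}(s)\big)
$$
numbers of children of type $m$, label $b$ and mark $s$. We reserve the word *leaf* for non-root vertices of visible type.

The *observed tree* records the shape, types, marks and leaf labels, but not the labels of inner vertices. Its law is denoted $P_a$. A *branch* is an edge at the root together with everything observed below it. The branches form a Poisson process, whose intensity we denote by $\nu_a$. Define
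$$
\Phi_t(\nu,\nu')=\sum_\tau\phi_t\big(\nu(\tau),\nu'(\tau)\big),\qquad \phi_t(x,y)=(1-t)x+ty-x^{1-t}y^t,
$$
$$
I_l=\min_{a\ne a'}\ \max_{0\le t\le1}\Phi_t(\nu_a,\nu_{a'}).\tag{2}
$$

The tree has a counterpart in the data. Let $\mathcal C_i$ consist of node $i$ and all hidden nodes reachable from it through hidden nodes. If $\mathcal C_i$ induces a tree, root it at $i$ and attach a separate labeled leaf for each edge leaving $\mathcal C_i$. This gives an observed tree $T_i$. Otherwise $T_i$ is undefined.

## 3 Pattern Likelihood Maximization

The algorithm sorts branches into finitely many classes and learns their intensities from the data. A step $(l,m)$ is *silent* if it is balanced, $m\in H$ and $\Lambda_m\to0$. All other steps are *loud*. A tree edge is silent or loud according to the step from parent to child. The *core* of a tree or branch is the union of the paths from the root that end with a loud edge.

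Fix an integer $R\ge4$. Partition $[S]$ into a bounded number of sets, called *windows*, on each of which every $\psi^{lm}_{ab}$ varies by at most $1/R$. The *pattern* of a tree or branch is its observed core with marks replaced by windows. Let $\mathcal P$ be the set of branch patterns, for the root type under consideration, that have between $1$ and $R$ edges.

Each $l\in U$ is given a *route*. For a seed this is an expanding meta-path $(l,m,l)$. For any other type it is a shortest meta-path showing that $l$ is visible. Below, $K$-means refers to any polynomial-time constant-factor approximation.

**Algorithm 1.**

**Step 1.** Split every type into $R$ nearly equal folds. Run Steps 2–4 once for each fold, using it as the test set, the cyclically next fold as the pilot set, and the rest as the training set.

**Step 2.** For each $l\in U$ with route $(l_0,\dots,l_k)$, choose disjoint sets $V_1,\dots,V_k$ of pilot nodes of types $l_1,\dots,l_k$. Each holds a fraction $1/(k+1)$ of the pilot nodes of its type, rounded down.

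- **Step 2.1.** If $u=l_k$ is not a seed, give all of $V_k$ label 1 and go to Step 2.3. Otherwise take $m$ with $(u,m,u)$ expanding, and one more such set $V'$ of type $m$. If $D_{mu}\to\infty$, let $Z$ be the $V_k\times V'$ matrix of edge indicators. If not, let $Z$ be the $V_k\times V_k$ matrix with zero diagonal in which $Z_{ii'}$ counts the nodes of $V'$ whose neighbors in $V_k$ are exactly $i$ and $i'$.
- **Step 2.2.** Let $\bar z$ be the mean entry of $Z$. Project $Z$ in Frobenius norm onto the convex set of matrices $(\langle x_i,y_j\rangle)_{ij}$ with $\|x_i\|^2,\|y_j\|^2\le R\bar z$. Label $V_k$ by $K$-means on the rows of the projection.
- **Step 2.3.** For each non-pilot node $i$ of type $l$ and each $b$, count the paths from $i$ through $V_1,\dots,V_k$ that end at a node labeled $b$. Apply $K$-means to these count vectors to obtain preliminary labels $\tilde c$.

**Step 3.** Compute $T_j$ within the training graph for every hidden training node $j$, using $\tilde c$ at the leaves. An edge from a visible test node $i$ to a training node $j$ now defines a branch. It continues with $T_j$ if $j$ is hidden, and ends at a leaf labeled $\tilde c_j$ if $j$ is visible. Ignore the edge if $j$ is hidden and $T_j$ is undefined. Let $N_i(\sigma)$ count the branches of $i$ with pattern $\sigma\in\mathcal P$.

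**Step 4.** Within each visible type, let $\hat\mu_a(\sigma)$ be the median of $N_i(\sigma)$ over test nodes with $\tilde c_i=a$. Put $\hat\delta=\sum_{a,\sigma}\hat\mu_a(\sigma)/(R|\mathcal P|)$ and
$$
\hat c_i=\arg\max_a\sum_{\sigma\in\mathcal P}\big\{N_i(\sigma)\log(\hat\mu_a(\sigma)+\hat\delta)-\hat\mu_a(\sigma)\big\}.
$$

**Step 5.** For each type, permute the label names of each round so that its preliminary labels agree best with those of the first round. Output $\hat c$.

**Remark 1 (inputs).** The algorithm is given $K$, the windows, and finitely many qualitative facts: which relations are present, which steps are balanced, and which of the relevant weights vanish or diverge. It uses no other knowledge of $\pi$ or $\psi$. Suitable windows always exist when $\psi$ is bounded. One window suffices for time-constant $\Theta$. If $\Theta$ is a fixed continuous function sampled at equally spaced times and $\alpha<1$ is fixed, a large fixed number of equal intervals suffices.

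**Remark 2 (time complexity).** The projection is a semidefinite program, path counts are matrix products, and $|\mathcal P|$ is bounded. For fixed $R$ the running time is polynomial in $n$ and $S$.

## 4 Consistency and Optimality

We use three assumptions.

**(A1)** There is a fixed $\kappa>0$ such that, for every step, $\kappa\le\psi^{lm}_{ab}(s)\le1/\kappa$ and the smallest singular value of $\bar\psi^{lm}$ is at least $\kappa$. Also $w_{lm}\to0$ and $n_*/\log^4n\to\infty$.

**(A2)** Suppose a meta-path $\gamma$ visits no seed after its start, and its last step is its only unbalanced step. Then the gaps between the $K$ row sums of $\Psi(\gamma)$ are bounded away from zero as $n\to\infty$.

**(A3)** The spectral radius of the block matrix $(D_{hh'}\Psi^{hh'})_{h,h'\in H}$ has upper limit less than one.

The requirement $w_{lm}\to0$ is removed in Remark 3. Assumption (A2) holds in each of the following cases:

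- All steps are balanced.
- Every step gives the communities separated expected degrees, as happens for generic parameters.
- $K=2$ and $\psi$ depends on neither $n$ nor $s$. Here a nonsingular balanced step maps nonconstant vectors to nonconstant vectors.

Assumption (A3) says that the graph on the hidden nodes is subcritical, so that the tree is finite. The spectral radius in it is always bounded, because no hidden type is a seed. Thus (A3) restricts only constant factors in the densities among hidden types.

**Theorem 1.** *Consider the DHSBM under (A1)–(A3), and fix $\epsilon>0$.*

*(a) If $l\in U$, then $I_l\asymp\Lambda_l\to\infty$. For every sufficiently large fixed $R$, Algorithm 1 satisfies*
$$
P\big\{\mathrm{err}_l(\hat c)\le e^{-(1-\epsilon)I_l}\big\}\to1 .
$$

*(b) If $l\in U$ and $\limsup I_l/\log n_l<1$, then every estimator, even one that knows all the parameters, satisfies*
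$$
P\big\{\mathrm{err}_l(\hat c)\ge e^{-(1+\epsilon)I_l}\big\}\to1 .
$$

*(c) If $l\in H$, then $\liminf\inf_{\hat c}E\,\mathrm{err}_l(\hat c)>0$.*

*In particular, a visible type can be recovered exactly in polynomial time if $\liminf I_l/\log n_l>1$. If $\limsup I_l/\log n_l<1$, every estimator fails to recover it exactly with probability tending to one.*

Consider first the scaling of Zhang, Zhang and Dai (2022), where $n_l\asymp n$, $\rho$ is common, $\alpha<1$ is fixed and $nS\rho\to\infty$. Every type that has a relation is then a seed, (A2) and (A3) hold trivially, and
$$
I_l=\min_{a\ne a'}\max_t\sum_{m,b,s}n_m\pi^m_b\,r_{lm}(s)\,\phi_t\big(\psi^{lm}_{ab}(s),\psi^{lm}_{a'b}(s)\big)\asymp nS\rho .
$$
Theorem 1 therefore replaces their $o(1)$ error by the optimal exponential error. Some signal for each type is indispensable, although their condition sums over all relations. If all $\pi^l$ are equal, $\Theta^{[11]}$ is assortative and the other blocks are constant, that sum has the required signs while the type-2 labels are independent of the data.

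For a time-constant relation, nonsingularity is weaker than assortativity. Let $T$ be the matrix of expected edge proportions between communities, and suppose $W=T-T\mathbf 1\mathbf 1^\top T$ has negative off-diagonal entries. Its rows sum to zero, so its kernel consists of the constant vectors. If $Tx=0$, then $Wx=0$, so $x$ is constant and hence zero.

When hidden nodes rarely have a path to a visible node, the exponent is an explicit series.

**Corollary 1.** *Assume in addition that $\psi$ does not depend on $s$, that all steps into $H$ are balanced, and that $\Lambda_h\to0$ for all $h\in H$. Then for $l\in U$,*
$$
I_l=(1+o(1))\min_{a\ne a'}\max_t\sum_\gamma D(\gamma)\sum_b\phi_t\big(\Psi(\gamma)_{ab},\Psi(\gamma)_{a'b}\big),
$$
*where $\gamma$ ranges over all meta-paths from $l$ into $U$ whose intermediate types are hidden.*

For example, take $K=2$ and uniform $\pi^l$. Let $\psi^{lm}$ equal $1+\lambda_{lm}$ on the diagonal and $1-\lambda_{lm}$ off it, with $0<|\lambda_{lm}|<1$. Let $n_1=n_3=N$ and $n_2=N^4$, and take three relations with
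$$
D_{21}=1/N,\qquad D_{22}=d<1,\qquad D_{32}=\beta N\log N .
$$
Type 1 is a seed and type 2 is hidden. Type 3 has only hidden neighbors and is not a seed, but it is visible through $(3,2,1)$. Its exact recovery threshold is
$$
\beta\sum_{k\ge0}d^k\Big(1-\sqrt{1-\lambda_{32}^2\lambda_{22}^{2k}\lambda_{21}^2}\Big)=1 .
$$
Chains of every length within type 2 affect this constant. An oracle knowing all the other labels would have an exponent of order $N\log N$, whereas the true exponent has order $\log N$.

The modularity maximizer cannot replace Algorithm 1.

**Proposition 1.** *There is an assortative model satisfying (A1)–(A3), with $K=L=2$, in which Algorithm 1 recovers type 1 exactly and every two-community modularity maximizer has $\mathrm{err}_1>0.1$, with probability tending to one.*

**Remark 3 (dense relations).** Suppose $w=w_{lm}$ is bounded away from zero. The statistic $X=A_{ij}(S)+(1-\alpha)\sum_{s<S}A_{ij}(s)$ has mean $w\bar\psi_{ab}$. Its variance is $O(w)$, because covariances at lag $k$ are $O(\rho\alpha^k)$. Replace the trajectory by a static edge with probability $\min(1,w'X/w)$, where $w'=n_*^{-1/4}$. The resulting edge probability is $w'\bar\psi_{ab}+O(w'^2)$, so the new relation satisfies (A1). Types $l$ and $m$ remain seeds, now with $\Lambda\ge n_*^{3/4}\gg\log n$, and are recovered exactly. For every other type, the visibility, the tree and the lower bounds do not involve this relation, so Theorem 1 holds for it unchanged.

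## 5 Discussion

Theorem 1 identifies the right benchmark for a heterogeneous network: an oracle who knows the other labels of the visible types, and no labels of the hidden types. Temporal persistence enters through the effective number of snapshots $1+(1-\alpha_{lm})(S-1)$ and through the times at which edges first appear.

Several cases remain open. When (A3) fails, the hidden nodes can form a giant component, and one meets the partial recovery problem for bounded-degree block models. We also leave out vanishing contrasts, bounded $n$ and singular time averages. For singular averages, Lei et al. (2023) give evidence of a computational barrier. Finally, Algorithm 1 needs $K$ and the qualitative inputs of Remark 1, which the DHNet heuristic of Zhang, Zhang and Dai does not. It would be useful to choose these from the data.

# Supplementary Materials

Section S1 proves Theorem 1. Section S2 proves Corollary 1 and Proposition 1.

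## S1 Proof of Theorem 1

Constants $C$ depend on neither $n$ nor $R$, constants $C_R$ may depend on $R$, and limits are taken with $R$ fixed. The letters $h,h'$ denote hidden types, and $l(v)$ is the type of a vertex $v$. We write w.h.p. for "with probability tending to one."

A labeling is *regular* if, for all $m$ and $b$, the number of type-$m$ nodes with label $b$ is within $n_*^{1/8}\sqrt{n_m}$ of $n_m\pi^m_b$. By Chebyshev's inequality, $c$ is regular w.h.p.

### S1.1 Weights of meta-paths

Put $M_{lm}=\sqrt{n_ln_m}\,w_{lm}$. Then $M_{lm}^2=D_{lm}D_{ml}$ and
$$
D(l_0,\dots,l_k)=\sqrt{n_{l_k}/n_{l_0}}\ \prod_{j=1}^kM_{l_{j-1}l_j}.\tag{S1}
$$
If $M_{lm}\to\infty$, then $D_{lm}$ or $D_{ml}$ diverges, so $l$ or $m$ is a seed. Hence $M_{lm}$ is bounded when neither is a seed. In particular, each fixed closed meta-path in $H$ has bounded weight.

Let $G_{hh'}$ be the total weight of the meta-paths from $h$ to $h'$ within $H$ that repeat no type, with $G_{hh}=1$. Put
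$$
F_{lh}=\sum_{h'}D_{lh'}G_{h'h},\qquad e_l=\sum_{m:\,(l,m)\text{ terminal}}D_{lm}.
$$
Then $\Lambda_l=e_l+\sum_hF_{lh}e_h$.

**Lemma S1.**

*(i) $G_{hh'}\le C\sqrt{n_{h'}/n_h}$, $\ \sum_hF_{lh}\Lambda_h\le C\Lambda_l$, and $M_{lh}^2\le C(1+\Lambda_l)$.*

*(ii) A fixed meta-path has bounded weight if it ends with a terminal step and all its types, except possibly the last, are hidden. Moreover, $\Lambda_h=O(1)$, and $\Lambda_l\to\infty$ for $l\in U$.*

*(iii) A tree with root type $l$ has at most $CF_{lh}$ non-root vertices of type $h$ in expectation. Given a regular labeling, the same bound holds for the expected number of paths in the graph from a type-$l$ node through hidden nodes to nodes of type $h$.*

*(iv) Every loud step has $D_{lm}\le C\Lambda_l$. The core of a tree with root type $l$ has at most $C\Lambda_l$ edges in expectation.*

*Proof.* (i) The first bound follows from (S1). Erasing closed sub-paths gives $G_{hh'}G_{h'h''}\le CG_{hh''}$ and $F_{hh'}\le CG_{hh'}$, and these give the second. The third is immediate for hidden $l$. For visible $l$ we have $D_{lh}D_{hl}\le F_{lh}e_h\le\Lambda_l$.

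(ii) Take a shortest counterexample. Its weight diverges and its proper final segments have bounded weight, so it is expanding. If its last step is unbalanced, its starting type is visible. If it ends at a visible type, appending the route of that type gives the same conclusion. Both cases contradict that the starting type is hidden. It follows that $\Lambda_h=O(1)$.

For $l\in U$, cut the route after its first terminal step. The resulting weight diverges, and erasing closed sub-paths in its interior shows that this weight is at most $C\Lambda_l$.

(iii) Let $B$ be the matrix in (A3), which is the mean offspring matrix among hidden vertices. Conjugation by $\mathrm{diag}(\sqrt{n_h\pi^h_a})$ makes it symmetric. By (A3), the diagonal $K\times K$ blocks of $\sum_{k\ge0}B^k$ are therefore bounded. Split a walk at its last visit to its initial type, then at its last visit to the next type, and so on. This bounds each entry of the $(h,h')$ block by $CG_{hh'}$, and the claim for trees follows. In the graph the mean matrix is at most $(1+o(1))B$ entrywise, and the same argument applies.

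(iv) A loud step that is not terminal leads to a hidden type with $\Lambda_m\asymp1$. So $D_{lm}\le CF_{lm}\Lambda_m\le C\Lambda_l$. By (i) and (iii), the expected number of loud edges is at most $C\Lambda_l+C\sum_hF_{lh}\Lambda_h\le C\Lambda_l$. Every other core edge leads to a hidden vertex with a loud edge below it. Such edges also number at most $C\sum_hF_{lh}\Lambda_h$ in expectation. ∎

### S1.2 Patterns retain the information

The function $\phi_t$ is nonnegative, convex and homogeneous, so applying a common Markov kernel to two intensities cannot increase $\Phi_t$. Concavity in $t$ gives
$$
\Phi_t(\nu,\nu')\le2\Phi_{1/2}(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2 .
$$
Two Poisson processes have Hellinger affinity $e^{-\Phi_{1/2}}$, and hence total variation distance at most $(2\Phi_{1/2})^{1/2}$.

Only the first edge of a branch involves the root label, so $\kappa^2\nu_a\le\nu_{a'}\le\kappa^{-2}\nu_a$. On pairs of intensities satisfying these bounds, $\Phi_t$ is Lipschitz in the $\ell_1$ norm, uniformly in $t$.

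Let $\mu_a(\sigma)$ be the intensity of branches with pattern $\sigma\in\mathcal P$.

**Lemma S2.** *Let $a\ne a'$. For every root type, $\Phi_{1/2}(\nu_a,\nu_{a'})\le C\Lambda_l$. For $l\in U$, we also have $\Phi_{1/2}(\nu_a,\nu_{a'})\ge\Lambda_l/C$ and, uniformly in $t$,*
$$
0\le\Phi_t(\nu_a,\nu_{a'})-\Phi_t(\mu_a,\mu_{a'})\le(C/R+o(1))\Lambda_l .\tag{S2}
$$

*Proof. Branches with empty core.* Let $\nu^*$ be the branch intensity when the tree is grown with silent steps only. These steps are balanced, so $\nu^*$ does not depend on the root label. If $\tau$ has empty core, then $\nu_a(\tau)/\nu^*(\tau)$ is the conditional probability that none of its non-root vertices has a loud child. By Lemma S1(iv),
$$
0\le1-\nu_a(\tau)/\nu^*(\tau)\le C\,\Gamma(\tau),\qquad \Gamma(\tau)=\sum_{v\ne\text{root}}\Lambda_{l(v)} .
$$
Expand $\Gamma^2$ and group the pairs of vertices by their last common ancestor, which is not the root. An ancestor of type $h$ contributes at most $C(\Lambda_h+\sum_{h'}F_{hh'}\Lambda_{h'})^2\le C\Lambda_h^2$ in expectation. Therefore
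$$
\sum_{\text{empty core}}\big(\sqrt{\nu_a}-\sqrt{\nu^*}\big)^2\le C\sum\nu^*\Gamma^2\le C\sum_{h:\,\Lambda_h\to0}F_{lh}\Lambda_h^2=o(1)\Lambda_l .\tag{S3}
$$
These branches thus contribute $o(1)\Lambda_l$ to $\Phi_t$. The remaining branches have total mass at most $C\Lambda_l$, which proves the first claim.

*Proof of (S2).* The left inequality holds because the pattern is a function of the branch. By Lemma S1(iv), branches with more than $R$ core edges have mass at most $C\Lambda_l/R$.

For a branch with between $1$ and $R$ core edges, condition on its pattern and on all labels in its core. The exact core marks are independent. Each is within total variation $C/R$ of the law proportional to $r_{lm}(s)$ on its window. The empty-core branches attached to the hidden core vertices form independent Poisson processes. By (S3) for hidden root types, each is within total variation $o(1)$ of a law that does not depend on the labels.

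Summing these errors with Lemma S1(iv), this part of $\nu_a$ is within $\ell_1$ distance $(C/R+o(1))\Lambda_l$ of the image of $\mu_a$ under a kernel that does not depend on $a$. The Lipschitz and kernel properties of $\Phi_t$ give (S2).

*Lower bound.* Take a meta-path of largest weight in the sum defining $\Lambda_l$, and cut it after its first terminal step. By Lemma S1(ii), the result $\gamma$ has $D(\gamma)\ge\Lambda_l/C$. Let $f(\tau)$ count the paths from the root in $\tau$ that follow $\gamma$. If $\gamma$ ends in $U$, count only those that end with a chosen label $b$.

Then $\sum f\nu_a$ equals $D(\gamma)\Psi(\gamma)_{ab}$ if $\gamma$ ends in $U$, and $D(\gamma)(\Psi(\gamma)\mathbf 1)_a$ otherwise. Using (A1) with a suitable $b$ in the first case and (A2) in the second,
$$
\Big|\sum f(\nu_a-\nu_{a'})\Big|\ge D(\gamma)/C .
$$
Two paths in one branch share a nonempty initial segment, and the proper final segments of $\gamma$ have bounded weight. Hence $\sum f^2(\nu_a+\nu_{a'})\le CD(\gamma)$. The Cauchy–Schwarz inequality now gives $\Phi_{1/2}(\nu_a,\nu_{a'})\ge D(\gamma)/C$. ∎

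In particular, $I_l\asymp\Lambda_l\to\infty$ for $l\in U$.

### S1.3 Comparing the graph with the tree

Define
$$
\Delta(T)=\sum_{v\in T}n_{l(v)}^{-1/2}+\sum_{v\text{ inner}}\sum_mw_{l(v)m}\sqrt{n_m},
$$
and call $T$ *small* if $\Delta(T)\le n_*^{-1/4}$. A small tree has at most $\sqrt{n_m}$ vertices of type $m$, and each of its edges to a child of type $m$ has $w\le n_m^{-1/2}$.

**Lemma S3.** *Fix a root type $l$. In (ii) and (iii), $c$ is regular and the $o(1)$ terms are uniform.*

*(i) The random tree has $E\Delta\le C(1+\Lambda_l)n_*^{-1/2}$.*

*(ii) Let $\mathcal B$ be a set of small observed trees, each with at most $k$ vertices of type $l$. Let $X$ count the type-$l$ nodes with $c_i=a$ and $T_i\in\mathcal B$. Given $c$,*
$$
EX=(1+o(1))n_l\pi^l_aP_a(\mathcal B),\qquad \mathrm{Var}\,X\le o(1)(EX)^2+k\,EX .
$$

*(iii) If $T_i$ is small, the conditional odds of $c_i=a'$ against $c_i=a$, given $Y$ and the labels outside $\mathcal C_i$, equal*
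$$
(1+o(1))\frac{\pi^l_{a'}P_{a'}(T_i)}{\pi^l_aP_a(T_i)} .
$$

*Proof.* (i) Use $w_{lm}\sqrt{n_m}=M_{lm}/\sqrt{n_l}$ for hidden $m$, and $w_{lm}\sqrt{n_m}=D_{lm}/\sqrt{n_m}$ for visible $m$. The root and the leaves contribute at most $C(1+\Lambda_l)n_*^{-1/2}$ in expectation. A vertex of type $h$ contributes at most $Cn_h^{-1/2}+e_hn_*^{-1/2}$. Lemma S1(i) gives $F_{lh}\le C(1+\Lambda_l)\sqrt{n_h/n_l}$, and we have $\sum_hF_{lh}e_h\le\Lambda_l$. Lemma S1(iii) completes the bound.

(ii) A fully labeled tree $T$ has probability
$$
\frac1{|\mathrm{Aut}\,T|}\prod_{\text{edges }v\to v'}n_{l(v')}\pi^{l(v')}_{c_{v'}}\,r(s)\,\psi_{c_vc_{v'}}(s)\ \prod_{v\text{ inner}}\exp\Big\{-\sum_{m,b}D_{l(v)m}\Psi^{l(v)m}_{c_vb}\Big\},\tag{S4}
$$
where $s$ is the mark of the edge, and $r,\psi$ belong to its relation.

In the graph, sum over the placements of $T$ that send the root to $i$ and respect types and labels. Inner vertices go to distinct nodes, and the leaves of each inner vertex go to distinct nodes outside the inner set. Each occurrence of $T$ is counted $|\mathrm{Aut}\,T|$ times. The probability of a placement is the product of the probabilities (1) over all pairs that meet the inner set. For small $T$, this sum differs from (S4) in three ways.

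- A non-root vertex of type $m$ and label $b$ has $n_m\pi^m_b\exp\{O(n_*^{1/8}n_m^{-1/2})\}$ available positions.
- The edge leading to it has an extra factor $e^{O(w)}=\exp\{O(n_m^{-1/2})\}$.
- For each inner $v$ and each $m$, the logarithm of the non-edge product has error $O(n_*^{1/8}w_{l(v)m}\sqrt{n_m})$. This covers the deviations of the label counts, the at most $\sqrt{n_m}$ nodes used by $T$, and the quadratic term $n_mw_{l(v)m}^2$.

The ratio to (S4) is therefore $\exp\{O(n_*^{1/8}\Delta(T))\}=1+o(1)$. Summing over trees gives the mean.

For the second moment, the pairs $(i,j)$ in which $j$ occurs in $T_i$ contribute at most $kEX$. For every other pair, $\mathcal C_i$ and $\mathcal C_j$ are disjoint and not adjacent. The joint probability of two such placements is the product of their probabilities, divided by the probability of no edge between the two inner sets. This divisor is at least $e^{-C\Delta(T_i)}=1-o(1)$, since $T_j$ has at most $\sqrt{n_m}$ vertices of type $m$.

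(iii) The conditional weight of a labeling of $\mathcal C_i$ is its prior probability times the same product over pairs. Relabeling $\mathcal C_i$ changes each type-$m$ label count by at most $\sqrt{n_m}$, so the estimates above hold for all such labelings. Up to factors $1+o(1)$, the weights are thus proportional to the conditional law of the inner labels in the tree, with root prior $\pi^l$. ∎

### S1.4 The preliminary labels

We use the following consequence of Lemma 5.3 of Lei and Rinaldo (2015). Suppose $N$ points fall into $K$ classes of sizes of order $N$, and the class centers are at mutual distance at least $\delta$. If the squared distances from the points to their centers sum to $o(N\delta^2)$, then constant-factor $K$-means mislabels $o(N)$ points.

**Lemma S4.** *For $R$ large enough and each $l\in U$, Step 2 mislabels $o_P(n_l)$ nodes, up to a permutation.*

*Proof.* Implicit constants in this proof may depend on $R$. Condition on $c$. We may assume that the label proportions in all the sets used converge to the corresponding $\pi^m$.

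*Steps 2.1 and 2.2.* Put $z=w_{um}$ if $D_{mu}\to\infty$, and $z=n_mw_{um}^2$ otherwise. Then $EZ_{ij}=(1+o(1))\Omega_{ij}$ with $\Omega_{ij}=zB_{c_ic_j}$, apart from the diagonal in the second case. In the first case $B=\bar\psi^{um}$. In the second,
$$
B_{aa'}=\frac{|V'|}{n_m}\sum_b\pi^m_bq_b\,\bar\psi^{um}_{ab}\bar\psi^{um}_{a'b},
$$
where $q_b\asymp1$ is the probability that a label-$b$ node of $V'$ has no neighbor in $V_k$. In both cases the smallest singular value of $B$ is bounded below, and its entries differ by a factor of at most $\kappa^{-4}$.

Let $Z$ have dimensions $p\times p'$, and put $\Sigma=zpp'$. The ratio $\Sigma/(p+p')$ has order $\min(D_{um},D_{mu})$ in the first case and $D_{um}D_{mu}$ in the second, so it diverges.

For sign vectors $x$ and $y$, the quantity $x^\top Zy$ is a sum of independent terms bounded by 2, with total variance $O(\Sigma)$. The terms are indexed by pairs in the first case and by the nodes of $V'$ in the second. Bernstein's inequality and a union bound over the $2^{p+p'}$ choices of signs give
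$$
\max_{x,y}|x^\top(Z-\Omega)y|=o_P(\Sigma).
$$
In particular, $\bar z$ is asymptotic to the mean entry of $\Omega$. Writing $\Omega_{ij}$ as the inner product of row $c_i$ of $zB$ with the $c_j$-th unit vector, and rescaling, shows that $\Omega$ is feasible w.h.p. once $R\ge2\sqrt K\kappa^{-4}$.

Grothendieck's inequality states that $|\sum E_{ij}\langle x_i,y_j\rangle|$, for vectors of norm at most one, is at most an absolute constant times its maximum over signs. The projection $\hat\Omega$ therefore satisfies
$$
\|\hat\Omega-\Omega\|_F^2\le\langle Z-\Omega,\hat\Omega-\Omega\rangle=o_P(z\Sigma)=o_P(z^2pp').
$$
Distinct rows of $\Omega$ are at squared distance of order $z^2p'$. So $V_k$ is labeled consistently.

*Step 2.3.* Condition also on the labels assigned to $V_k$, which depend only on pairs that Step 2.3 does not use. Let $\gamma$ be the route. Up to a common positive constant, the mean count vector of node $i$, divided by $D(\gamma)$, is within $o(1)$ of row $c_i$ of $\Psi(\gamma)$. If $l_k$ is not a seed, the row is replaced by its sum. These centers are separated, by (A1) in the first case and by (A2) and the minimality of the route in the second.

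It remains to show that the variances are $o(D(\gamma)^2)$. For $1\le j<k$ we have $D(l_0,\dots,l_j)\le Cn_{l_j}$. This is clear for a route $(l,m,l)$. For other routes it follows from (S1), because $l_0,\dots,l_{k-1}$ are not seeds.

Paths that share no edge are independent. Classify the other pairs of paths by their maximal shared segments. Relative to $D(\gamma)^2$, a shared segment from position $0$ to position $j'$ multiplies the expected number of pairs by $O(1/D(l_0,\dots,l_{j'}))$. A shared segment from position $j\ge1$ to position $j'$ multiplies it by
$$
O\Big(\frac1{n_{l_j}D(l_j,\dots,l_{j'})}\Big)=O\Big(\frac1{D(l_0,\dots,l_{j'})}\Big).
$$
All these factors vanish because $\gamma$ is expanding. Markov's inequality and the $K$-means fact complete the proof. ∎

### S1.5 Proof of part (a)

By Lemma S4, Step 5 aligns the rounds correctly w.h.p. It is enough to treat one round, with label names chosen so that $\tilde c$ approximates $c$. Step 2 uses only pairs that meet the pilot set. Given $c$ and $\tilde c$, all other pairs are independent and have their original laws.

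*The training model.* The training graph has type sizes $n'_m\ge(1-3/R)n_m$. It satisfies our assumptions, with the same classification of types and steps. Let $P'$ and $\mu'_a$ denote its tree laws and pattern intensities. Its tree arises from the original one by deleting each non-root vertex, with its descendants, independently with probability at most $3/R$. A pattern changes only if a core vertex is deleted. Lemma S1(iv) gives $\|\mu'_a-\mu_a\|_1\le C\Lambda_l/R$, and (S2) gives
$$
\max_t\Phi_t(\mu'_a,\mu'_{a'})\ge I_l-(C/R+o(1))\Lambda_l\qquad(a\ne a').\tag{S5}
$$

*Pattern frequencies.* Fix a pattern $\sigma_0$ of a tree rooted at type $h$, with at most $R$ edges. Put $x=\Lambda_h$ if it has an edge, and $x=1$ otherwise. Let $X_b$ count the type-$h$ training nodes with label $b$ whose computed tree has pattern $\sigma_0$. We claim that
$$
X_b=n'_h\pi^h_bP'_b(\sigma_0)+o_P(n_hx)+O_P(n_h^{3/4}x^{1/2}).\tag{S6}
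$$

First use the true labels at the leaves. Since $P'_b(\sigma_0)\le Cx$, Lemma S3(ii) with $k=\sqrt{n_h}$ proves (S6) with both sides restricted to small trees.

Next we remove this restriction. Decompose $\sigma_0$ into edge-disjoint descending paths, each starting at a hidden vertex and ending with a loud edge. By Lemma S1(iv), a path starting at type $h'$ has weight at most $C_R\Lambda_{h'}$, which is bounded. If $\sigma_0$ has an edge, one of these paths starts at the root. So the expected number of copies of $\sigma_0$ at a given root is at most $C_Rx$, both in the tree and in the graph.

Given a copy, every other vertex is reached from a hidden vertex of the copy by a path that uses no edge of the copy. The path counts of Lemma S1(iii), used as in Lemma S3(i), bound the conditional mean of $\Delta$ by $C_Rn_*^{-1/2}$. The probability of having pattern $\sigma_0$ without being small is therefore at most $C_Rxn_*^{-1/4}$, in both settings.

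Finally, condition on $c$ and $\tilde c$. By Lemmas S4 and S1(iii), the expected number of type-$h$ training nodes joined through hidden nodes to a mislabeled visible node is $o_P(1)n_h\Lambda_h$. Replacing $c$ by $\tilde c$ at the leaves therefore preserves (S6).

*Conditional means.* Let $\mathcal F$ be generated by $c$, $\tilde c$ and the training graph. For a test node of type $l$ and label $a$, put $\tilde\mu_a(\sigma)=E[N_i(\sigma)\mid\mathcal F]$. Suppose $\sigma$ consists of an edge in window $\mathcal W$ to type $h$, followed by $\sigma_0$. By (1),
$$
\tilde\mu_a(\sigma)=(1+o(1))\sum_bX_b\sum_{s\in\mathcal W}r_{lh}(s)\psi^{lh}_{ab}(s).
$$
Lemma S1 gives $D_{lh}x\le C\Lambda_l$; if $\sigma_0$ has no edge, this holds because $(l,h)$ must then be loud. It also gives $w_{lh}\sqrt{n_h}=M_{lh}/\sqrt{n_l}=o(\Lambda_l)$. The last term of (S6) thus contributes $O_P\big((D_{lh}x\cdot w_{lh}\sqrt{n_h})^{1/2}\big)=o_P(\Lambda_l)$, and
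$$
\tilde\mu_a(\sigma)=\mu'_a(\sigma)+o_P(\Lambda_l).\tag{S7}
$$
For a pattern consisting of one edge to a visible node, (S7) follows directly from Lemma S4.

Given $\mathcal F$, the variance of $N_i(\sigma)$ is at most its mean. Hence all but $o_P(n_l)$ test nodes have counts within $\Lambda_l^{2/3}$ of their means. Together with Lemma S4, this shows that the medians satisfy $\hat\mu_a(\sigma)=\mu'_a(\sigma)+o_P(\Lambda_l)$.

*Classification.* Define $\delta$ from $\mu'$ as $\hat\delta$ is defined from $\hat\mu$. For large $R$, (S5) and Lemma S1(iv) give $\delta|\mathcal P|\asymp\Lambda_l/R$. Fix $a\ne a'$ and let
$$
g(\sigma)=\log\frac{\mu'_{a'}(\sigma)+\delta}{\mu'_a(\sigma)+\delta},
$$
which is bounded. There is a deterministic sequence $\eta\to0$ such that, w.h.p., every test node with label $a$ that is assigned $a'$ satisfies
$$
\sum_\sigma N_i(\sigma)\{g(\sigma)+\eta\}\ge\sum_\sigma\{\mu'_{a'}(\sigma)-\mu'_a(\sigma)\}-\eta\Lambda_l .\tag{S8}
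$$

Given $\mathcal F$, the pairs joining $i$ to training nodes are independent, and each contributes to at most one count. So for any real weights $f(\sigma)$,
$$
E\big[e^{\sum_\sigma f(\sigma)N_i(\sigma)}\mid\mathcal F\big]\le\exp\Big\{\sum_\sigma\tilde\mu_a(\sigma)(e^{f(\sigma)}-1)\Big\}.
$$
The bounded ratio of $\mu'_a$ to $\mu'_{a'}$ gives $|\mu'_ae^{tg}-(\mu'_a)^{1-t}(\mu'_{a'})^t|\le C\delta$. Take $f=t(g+\eta)$ and use (S7). On an $\mathcal F$-measurable event that holds w.h.p., the conditional probability of (S8) is at most
$$
\exp\{-\Phi_t(\mu'_a,\mu'_{a'})+(C/R+o(1))\Lambda_l\}.
$$
By (S5) and $I_l\asymp\Lambda_l$, the best $t$ makes this at most $e^{-(1-\epsilon/2)I_l}$ once $R$ is large. Sum over $a'$, over test nodes and over the $R$ rounds. Since $I_l\to\infty$, Markov's inequality proves part (a). ∎

### S1.6 Proof of parts (b) and (c)

*A resampling inequality.* Fix a type $l$ and a number $k\ge1$. Call a type-$l$ node $i$ *eligible* if $\mathcal C_i$ contains at most $k$ nodes of type $l$. This depends only on $A$. For eligible $i$, form $c^{(i)}$ by redrawing the labels on $\mathcal C_i$ from their conditional law given $A$ and all other labels. Otherwise set $c^{(i)}=c$. In either case, $(A,c^{(i)})$ has the same law as $(A,c)$. Put
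$$
p_i=P(c^{(i)}_i\ne c_i\mid A,c),\qquad J=\sum_ip_i .
$$
For every estimator and every $q>0$,
$$
E\big[J\,1\{n_l\,\mathrm{err}_l<q\}\big]\le K!\,(2q+k).\tag{S9}
$$

To prove this, fix a permutation of the estimated labels, and let $N(c)$ be the resulting number of type-$l$ errors. On the event $N(c)<q$, the wrongly labeled nodes contribute at most $q$ to $J$. If $i$ is labeled correctly and resampling changes its label, then $i$ is an error for $c^{(i)}$, and $N(c^{(i)})\le q+k$. The expected contribution of the correctly labeled nodes is therefore at most
$$
\sum_iP\{\hat c_i\ne c_i,\ N(c)\le q+k\}\le q+k .
$$
Summing over permutations gives (S9).

*The rest of the trajectories.* Lemma S3(iii) conditions only on the marks, so we must account for what happens after an edge first appears. For an edge $e$, let $\xi_e$ be the largest change in $\log P(A_e\mid Y_e,c)$ that can be caused by changing its endpoint labels.

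Changing the labels alters each of the four transition probabilities at time $s$ by a bounded factor, and by at most $Cr_{lm}(s)$ in absolute value. Each transition probability, multiplied by the largest change in its logarithm, is thus at most $Cr_{lm}(s)$. Summing over $s$ gives $E[\xi_e\mid c,Y]\le Cw_{lm}$.

For small $T_i$, the sum $\Xi_i=\sum_{e\in T_i}\xi_e$ therefore has conditional mean at most $C\Delta(T_i)$, and
$$
P(\Xi_i>1\mid c,Y)\le Cn_*^{-1/4}.\tag{S10}
$$
Passing from $Y$ to $A$ changes the odds in Lemma S3(iii) by a factor between $e^{-\Xi_i}$ and $e^{\Xi_i}$. Hence, if $c$ is regular, $i$ is eligible, $c_i=a$, $T_i$ is small and $\Xi_i\le1$, then
$$
p_i\ge C^{-1}\min\{1,\ P_{a'}(T_i)/P_a(T_i)\}\qquad(a'\ne a).\tag{S11}
$$

*Part (b).* Write $I=I_l$, and let $a,a',t$ attain (2). Since $\Phi_0=\Phi_1=0$, we have $0<t<1$. Let $Q$ be the law of the tree with branch intensity $\nu_t=\nu_a^{1-t}\nu_{a'}^t$, and put $\ell=\log(P_{a'}/P_a)$. The Poisson likelihood formula gives
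$$
P_a=e^{-I-t\ell}Q,\qquad E_Q\ell=-\partial_t\Phi_t=0,\qquad \mathrm{Var}_Q\,\ell=\sum\nu_t\log^2\frac{\nu_{a'}}{\nu_a}\le CI .
$$
The last bound uses the bounded ratio of the intensities.

Since $\nu_t\le C\nu_a$, the expected number of leaves under $Q$ is $O(I)$. For the same reason, Lemma S3(i) and $I\le\log n$ give $E_Q\Delta=O(n_*^{-1/2}\log n)=o(n_*^{-1/4})$.

Let $\mathcal B$ be the set of small trees with $|\ell|\le I^{2/3}$ and at most $I^2$ vertices of type $l$. Then $Q(\mathcal B)\to1$, so
$$
P_a(\mathcal B)\ge\tfrac12e^{-I-I^{2/3}} .
$$
By hypothesis, $n_lP_a(\mathcal B)$ grows at least as a positive power of $n_l$, and so dominates $I^2$. Lemma S3(ii) shows that w.h.p. at least $C^{-1}n_le^{-I-I^{2/3}}$ nodes have $c_i=a$ and $T_i\in\mathcal B$. By (S10) and Markov's inequality, w.h.p. at least half of them have $\Xi_i\le1$.

Because $l$ is visible, every type-$l$ node is eligible with $k=1$. By (S11), w.h.p.
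$$
J\ge v:=n_le^{-I-3I^{2/3}},\qquad\text{and } v\to\infty .
$$
Apply (S9) with $q=n_le^{-(1+\epsilon)I}$ to obtain
$$
P\{\mathrm{err}_l<e^{-(1+\epsilon)I}\}\le P(J<v)+\frac{K!\,(2q+1)}v\to0 .
$$

*Part (c).* Let $l$ be hidden and take $k=\sqrt{n_l}$, so that every node with a small tree is eligible. Fix $a\ne a'$. By Lemmas S1(ii) and S2, and the Cauchy–Schwarz inequality,
$$
\sum_T\min\{P_a(T),P_{a'}(T)\}\ge\tfrac12e^{-2\Phi_{1/2}(\nu_a,\nu_{a'})}\ge C^{-1}.
$$
By Lemma S3(i), trees that are not small contribute $o(1)$ to this sum. Lemma S3(ii), applied to single trees, together with (S10) and (S11), gives $EJ\ge\zeta n_l$ for some constant $\zeta>0$. Since $J\le n_l$, (S9) with $q=\zeta n_l/(4K!)$ yields
$$
P\{\mathrm{err}_l\ge\zeta/(4K!)\}\ge\zeta/2-o(1),
$$
uniformly over estimators. This proves part (c).

The exact recovery statements follow from (a) and (b), because an error below $1/n_l$ is zero. ∎

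## S2 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* Use a single window. The loud steps are exactly the steps into $U$, so the core is the union of the paths to the leaves. The expected number of paths to leaves with meta-path $\gamma$ and final label $b$ is $D(\gamma)\Psi(\gamma)_{ab}$.

Grouping by last common ancestor, the expected number of pairs of distinct leaves in a common branch is at most $C\sum_hF_{lh}\Lambda_h^2=o(\Lambda_l)$. Up to a total error $o(\Lambda_l)$, the nonempty cores are therefore single paths, with intensities $D(\gamma)\Psi(\gamma)_{ab}$. Those with more than $R$ edges have mass at most $(C/R+o(1))\Lambda_l$.

By (S2) and the Lipschitz property of $\Phi_t$, the stated expression differs from $I_l$ by at most $(C/R+o(1))\Lambda_l$. Since $R$ is arbitrary and $I_l\asymp\Lambda_l$, the result follows. ∎

*Proof of Proposition 1.* Take $S=1$, $n_2=n_1^2$ and the single relation $(1,2)$, with
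$$
\rho_{12}=n_1^{-5/4},\qquad \pi^1=\pi^2=\pi=(2/3,1/3),\qquad \psi_{ab}=\frac12+\frac{1\{a=b\}}{2\pi_a}.
$$
Both steps are balanced. The matrix $W=(\mathrm{diag}(\pi)-\pi\pi^\top)/2$ has positive diagonal and negative off-diagonal entries, so the model is assortative. Type 2 is hidden, and type 1 is a seed with $\Lambda_1=n_1^{1/2}$. Theorem 1(a) gives exact recovery of type 1.

For a candidate partition, let $T_{ab}$ be the fraction of edges joining group $a$ of type 1 to group $b$ of type 2. With absent relations omitted, the modularity is a fixed positive multiple of
$$
\sum_a(T_{aa}-T_{a\cdot}T_{\cdot a})\le\sum_aT_{aa}(1-T_{a\cdot})\le2\,T_{1\cdot}T_{2\cdot}.
$$
All type-1 degrees are $(1+o(1))n_1^{3/4}$ w.h.p. If $\mathrm{err}_1\le0.1$, one of the $T_{a\cdot}$ is therefore at least $17/30-o(1)$, and the sum is below $0.492$.

Now split type 1 into two arbitrary halves, and put each non-isolated type-2 node in the group of one of its neighbors. Since $D_{21}\to0$, only an $o_P(1)$ fraction of the edges meet a type-2 node of degree two or more. For this partition the sum is $1/2-o_P(1)$. Hence w.h.p. no partition with $\mathrm{err}_1\le0.1$ maximizes the modularity. ∎
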